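\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\allowdisplaybreaks

\title{Fitting truncated tails: a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
When a tail is truncated at a high level, the peaks over a threshold can be fitted with a truncated generalised Pareto distribution. \citet{BFR} proposed a pseudo maximum likelihood estimator for this model, and their main theorem gives its asymptotic distribution under rough truncation. We give a short proof by conditioning on both the threshold and the sample maximum. Up to a bias term, the score is then an average of bounded, centred, independent vectors. The ordinary central limit theorem replaces the weighted approximation of the tail quantile process, and the information identity replaces the expansion of the likelihood equations. The proof includes the existence and local uniqueness of the estimator, and covers every extreme value index $\xi\neq-1$. It also shows that one coefficient in the original statement lacks a term, which we restore.
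\end{abstract}

\section{Introduction}

Statistical inference on rare events usually starts from the peaks over a high threshold (POT). If a random variable $Y$ with right tail function $\bar F_Y=1-F_Y$ belongs to a max-domain of attraction with index $\xi$, then its excesses are approximately generalised Pareto: for some $\sigma_t>0$,
\begin{equation}
\frac{\bar F_Y(t+x\sigma_t)}{\bar F_Y(t)}\to(1+\xi x)^{-1/\xi},\qquad 1+\xi x>0,
\label{eq:pot}
\end{equation}
as $t$ approaches the right endpoint of $Y$. Maximum likelihood estimation of $(\xi,\sigma_t)$ for $\xi>-1/2$ was studied by \citet{Smith} and \citet{DFH}; see also \citet{dHF}.

\vspace{0.3cm}\noindent
Earthquake magnitudes, diamond sizes and river flows are examples where only values below an unknown level $T$ may be observed. \citet{Aban} and \citet{BFG} treated such data for $\xi>0$. \citet{BFR} covered $\xi>-1/2$ by fitting a generalised Pareto distribution truncated at the largest excess, and their Theorem~1 is a Gaussian representation of the resulting estimator. Their proof, the only one we know of, first builds a weighted Brownian approximation of the top order statistics. It then expands four nonlinear expressions from the likelihood equations, jointly in the two estimation errors and the Brownian term.

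\vspace{0.3cm}\noindent
In this paper we avoid both steps. The starting point is that for an exact generalised Pareto tail the pseudo likelihood is a true likelihood: that of the observations between the threshold and the maximum, given these two values. Its score is therefore exactly centred, and its expected Hessian is minus the covariance matrix of the score. Under rough truncation the rescaled data stay in a compact set on which the log-density is smooth, so a single Taylor step accounts for the departure from the exact model. The explicit constants are computed only at the end, from the moments of a uniform variable.

\vspace{0.3cm}\noindent
The ingredients have precedents. \citet{BarLev} studied conditional likelihood in exponential families with an unknown truncation point. Conditioning on the threshold is a standard device, used for instance by \citet{Kevei}, and by \citet{BDV} as an alternative to tail quantile processes. The splitting of the variance into an inverse information and a threshold term is explained heuristically, without truncation, in Remark~2.3 of \citet{DFH}. The local likelihood argument goes back to \citet{Cramer}, and \citet{DPR} use local concavity in the untruncated POT model.

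\vspace{0.3cm}\noindent
The original theorem needs one correction. A coefficient that occurs in both its Gaussian term and its bias term lacks the summand $-\xi(1+\beta)^{-2\xi}/\beta$, with $\beta$ as in \eqref{eq:beta} below. Theorem~\ref{thm:main} establishes the corrected statement under the original assumptions, and Theorem~\ref{thm:false} shows that the uncorrected one is false. All comparisons refer to the text arXiv:1606.02090.

\section{Model}

We work in the setting of \citet{BFR}. Let $Q_Y$ be the quantile function of $Y$, and put $U_Y(y)=Q_Y(1-1/y)$ and $h_\xi(x)=(x^\xi-1)/\xi$, with $h_0=\log$. We assume the usual second-order condition: for a positive function $a_Y$, a function $A\to0$ of eventually constant sign, and some $\rho\le0$,
\begin{equation}
\lim_{y\to\infty}\frac{\frac{U_Y(yx)-U_Y(y)}{a_Y(y)}-h_\xi(x)}{A(y)}
=\Psi_{\xi,\rho}(x):=\int_1^x s^{\xi-1}\int_1^s u^{\rho-1}\,du\,ds,\qquad x>0.
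\label{eq:second}
\end{equation}
Two textbook consequences will be used. First, \eqref{eq:pot} holds with $\sigma_t=a_Y(1/\bar F_Y(t))$, and $\bar F_Y(U_Y(y))\sim1/y$ \citep[Theorem~1.1.6]{dHF}. Secondly, \eqref{eq:second} holds uniformly for $x$ in compact subsets of $(0,\infty)$; see \citet[Lemma~2.1]{Drees} or \citet[Theorem~2.3.6]{dHF}.\footnote{These references use particular auxiliary functions $\tilde a,\tilde A$ with $\tilde a\tilde A=O(a_Y|A|)$, and a continuous limit $\tilde\Psi$. The choice does not matter here. The remainder in \eqref{eq:second} differs from a bounded multiple of theirs by an element of the span of $h_\xi,\Psi_{\xi,\rho},\tilde\Psi$, and in this finite-dimensional space pointwise convergence is locally uniform.}

\vspace{0.3cm}\noindent
The observations $X_1,\ldots,X_n$ are independent with distribution function $F_T(x)=F_Y(x)/F_Y(T)$, $x\le T$. The truncation point $T=T_n$ tends to the right endpoint of $Y$, finite or not, so that $0<\bar F_Y(T)\to0$. In terms of the odds $D_T=\bar F_Y(T)/F_Y(T)$, the quantiles of $F_T$ are
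\begin{equation}
Q_T(1-u)=Q_Y\big((1-u)F_Y(T)\big)=U_Y\left(\frac1{\bar F_Y(T)(1+u/D_T)}\right).
\label{eq:QT}
\end{equation}
Let $k=k_n\to\infty$ with $k/n\to0$, and take $t=Q_T(1-k/n)$. We assume
\begin{itemize}
\item[($\mathcal T_t$)] {\it Rough truncation:} $(T-t)/\sigma_t\to\kappa$, where $\kappa>0$ and $1+\xi\kappa>0$.
\end{itemize}
By \eqref{eq:QT}, $\bar F_Y(t)\sim\bar F_Y(T)(1+k/(nD_T))$. By \eqref{eq:pot} and monotonicity, $\bar F_Y(t)/\bar F_Y(T)\to(1+\xi\kappa)^{1/\xi}$. Hence
\begin{equation}
b_n:=\frac{k+1}{(n+1)D_T}\to\beta:=(1+\xi\kappa)^{1/\xi}-1\in(0,\infty).
\label{eq:beta}
\end{equation}
We set $y_n=1/[\bar F_Y(T)(1+b_n)]$, which tends to infinity, and $a_n=a_Y(y_n)$. In \citet{BFR}, $a_n$ and $b_n$ are written $a_{T,k,n}$ and $b_{T,k,n}$.

\section{Inference}

\subsection{Estimators}

For $\theta=(\gamma,\sigma)$ let $R_\theta(x)=\int_0^x(\sigma+\gamma s)^{-1}ds$, which equals $\gamma^{-1}\log(1+\gamma x/\sigma)$ when $\gamma\ne0$. The generalised Pareto distribution truncated to $[0,z]$ has log-density
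\begin{equation}
\ell(\theta;x,z)=-\log(\sigma+\gamma x)-R_\theta(x)-\log\big(1-e^{-R_\theta(z)}\big).
\label{eq:ell}
\end{equation}
This expression is infinitely differentiable, also at $\gamma=0$, on the open set $\mathcal O$ where $\sigma$, $z$, $\sigma+\gamma x$ and $\sigma+\gamma z$ are positive. We write $\nabla$ for the gradient in $\theta$.

With the excesses $E_{j,k}=X_{n-j+1,n}-X_{n-k,n}$, the pseudo log-likelihood is
\begin{equation}
\sum_{j=2}^k\ell(\theta;E_{j,k},E_{1,k}).
\label{eq:lik}
\end{equation}
The estimator $(\hat\xi_k,\hat\sigma_k)$ is a stationary point of \eqref{eq:lik}, and $\hat\tau_k=\hat\xi_k/\hat\sigma_k$. For $\hat\xi_k\notin\{0,-1\}$, stationarity is equivalent to equations (17)--(18) of \citet{BFR}. Their expansions presuppose that the chosen solution is consistent. We prove that a consistent solution exists, and that any two agree with probability tending to one.

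\subsection{Asymptotic results}

We now state the results; the proofs are in the Appendix. Put $\theta_0=(\xi,1)$ and, for $b>0$ and $0\le u\le1$,
\[
v_b(u)=\frac{1+ub}{1+b},\qquad q_b(u)=h_\xi\big(1/v_b(u)\big),\qquad S_b(u)=\nabla\ell\big(\theta_0;q_b(u),q_b(0)\big).
\]
The subscript is dropped when $b=\beta$; note that $q(0)=\kappa$. Integrals without limits are over $[0,1]$. We also write
\[
\alpha=\frac\beta{1+\beta},\qquad p=\frac{v^{1+\xi}}\alpha,\qquad\psi=\Psi_{\xi,\rho}(1/v),\qquad J=\int SS^\top du,
\]
and, for a continuous function $e$ on $[0,1]$,
\begin{equation}
\Lambda e=-\int S'\,p\,e\,du-S(0)p(0)e(0).
\label{eq:Lambda}
\end{equation}
The explicit form of the result uses
\[
L=\log(1+\beta),\qquad\nu=\frac{1+\beta}{\beta^2},\qquad w=1-(1+\beta)^{-\xi},\qquad m(s)=\int v^s\,du,
\]
and the two coefficients
\[
c_1=\xi(1-w)\left(\nu L-\frac1\beta\right),\qquad c_2=\nu w(1-w)-\frac{\xi(1-w)^2}\beta .
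\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:second} with $\xi\neq-1$. Let $k\to\infty$, $k/n\to0$ and $0<\bar F_Y(T)\to0$, and suppose that $(\mathcal T_t)$ holds and $\sqrt k\,A(y_n)\to\lambda\in\mathbb R$.
\begin{enumerate}
\item[(a)] There is a $\delta>0$ such that, with probability tending to one, \eqref{eq:lik} has exactly one stationary point $(\hat\xi_k,\hat\sigma_k)$ with $\|(\hat\xi_k,\hat\sigma_k/a_n)-\theta_0\|\le\delta$. It is a strict local maximum.
\item[(b)] The matrix $J$ is positive definite and, on a suitable probability space, there are standard Brownian motions $W_n$ such that
\[
\sqrt k\begin{pmatrix}\hat\xi_k-\xi\\ \hat\sigma_k/a_n-1\end{pmatrix}
=J^{-1}\left(\int S\,dW_n+\lambda\Lambda\psi\right)+\begin{pmatrix}0\\ \xi\alpha W_n(1)\end{pmatrix}+o_p(1).
\]
The limit law is normal with mean $\lambda J^{-1}\Lambda\psi$ and covariance $J^{-1}+\mathrm{diag}(0,\xi^2\alpha^2)$.
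\item[(c)] If $\xi\ne0$, then
\begin{equation}
\sqrt k\big(\hat\xi_k-\xi,\ \hat\tau_ka_n-\xi\big)^\top
=\mathcal I_\beta^{-1}\mathbf N_{\xi,\beta}+\lambda\,\mathcal I_\beta^{-1}\mathbf f_{\xi,\beta,\rho}+o_p(1),
\label{eq:main}
\end{equation}
where
\[
\mathcal I_\beta=\begin{pmatrix}
1-\nu L^2&-m(\xi)+\nu Lw/\xi\\[3pt]
m(\xi)-\nu Lw/\xi&-m(2\xi)+\nu w^2/\xi^2
\end{pmatrix}
\]
is invertible, and
\begin{align*}
\mathbf N_{\xi,\beta}&=\alpha\begin{pmatrix}
\xi\int W_n\,v^{-1}du-W_n(1)\,[\xi m(\xi)-c_1]\\[3pt]
\xi(1+\xi)\int W_n\,v^{\xi-1}du-W_n(1)\,[\xi(1+\xi)m(2\xi)-c_2]
\end{pmatrix},\\[4pt]
\mathbf f_{\xi,\beta,\rho}&=\begin{pmatrix}
\xi\int\psi\,v^\xi du-c_1\Psi_{\xi,\rho}(1+\beta)\\[3pt]
\xi(1+\xi)\int\psi\,v^{2\xi}du-c_2\Psi_{\xi,\rho}(1+\beta)
\end{pmatrix}.
\end{align*}
\end{enumerate}
\end{theorem}

\noindent
To compare with Theorem~1 of \citet{BFR}, substitute
\begin{equation}
(1+s)\,m(s)=1+\frac{1-(1+\beta)^{-s}}\beta .
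\label{eq:m}
\end{equation}
The matrix and the two vectors in (c) then agree with theirs entry by entry, except that they have
\[
c_2^*=\nu w(1-w)=\frac{(1+\beta)^{1-\xi}}{\beta^2}\big(1-(1+\beta)^{-\xi}\big)
\]
in place of $c_2$. At $\xi=0$ the parametrisation by $(\xi,\tau)$ degenerates and the continuous extension of $\mathcal I_\beta$ is singular, so \eqref{eq:main} has no literal meaning there. Part (b) covers that case.

\begin{theorem}\label{thm:false}
Under the conditions of Theorem~\ref{thm:main}(c), replacing $c_2$ by $c_2^*$ strictly increases the variance of the first component of $\mathcal I_\beta^{-1}\mathbf N_{\xi,\beta}$. Hence \eqref{eq:main} with $c_2^*$ fails for every choice of the Brownian motions.
\end{theorem}

\noindent
The correction can also be checked by hand. For shape parameter $1$, the second likelihood equation reduces to
\[
1+\frac1{1+\tau E_{1,k}}-\frac2{k-1}\sum_{j=2}^k\frac1{1+\tau E_{j,k}}=0.
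\]
Take $\tau=1$, and replace the excesses by $q+\varepsilon e$, with $q=1/v-1$, and the average by an integral. The derivative of the left side at $\varepsilon=0$ is $2\int v^2e\,du-(1+\beta)^{-2}e(0)$. This agrees with $c_2=(1+\beta)^{-2}$, whereas $c_2^*=1/[\beta(1+\beta)]$.

\section{Discussion}

Given the threshold and the maximum, tail fitting under rough truncation is a regular parametric problem with a small smooth perturbation. Not knowing $T$ has no first-order effect on the estimators, and the random threshold adds $\xi^2\alpha^2$ to the variance of the scale estimator only. The bound $\xi>-1/2$ of the untruncated theory serves to keep the information finite, which is automatic here. The exception $\xi=-1$ is natural, since the truncated density is then uniform whatever the scale. The argument relies on $\beta<\infty$ and does not cover light truncation. We have not revisited the quantile estimator or the test for truncation, which are the subject of Theorems~2 and~3 of \citet{BFR}.

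\appendix

\section*{Appendix: proofs of Theorems}

The first proposition describes the excesses, and the second collects the properties of the score.

\begin{proposition}\label{prop:data}
Under the conditions of Theorem~\ref{thm:main}, the sample can be realised together with random variables $0=u_1<u_2<\cdots<u_k<1$, $\beta_n>0$, $s_n>0$ and $G_n$ such that
\begin{enumerate}
\item[(a)] $u_2,\ldots,u_k$ are the order statistics of $k-1$ independent uniform $(0,1)$ variables, and are independent of $(\beta_n,G_n)$;
\item[(b)] $\beta_n\to_p\beta$, $G_n\to_dN(0,1)$ and $\sqrt k\,(s_n/a_n-1)=\xi\alpha G_n+o_p(1)$;
\item[(c)] $E_{j,k}/s_n=q_{\beta_n}(u_j)+k^{-1/2}\,[\lambda\psi(u_j)+o_p(1)]$, uniformly in $j=1,\ldots,k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $X_{n-j+1,n}=Q_T(1-V_j)$, where $V_1<\cdots<V_n$ are uniform order statistics, and put
\begin{gather*}
u_j=\frac{V_j-V_1}{V_{k+1}-V_1},\qquad
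\beta_n=\frac{V_{k+1}-V_1}{D_T+V_1},\qquad
G_n=\sqrt k\left(1-\frac{n+1}{k+1}V_{k+1}\right),\\
r_n=\frac{1+b_n}{1+V_{k+1}/D_T},\qquad s_n=a_nr_n^\xi .
\end{gather*}
Given $V_1$ and $V_{k+1}$, the points between them form an ordered uniform sample from $(V_1,V_{k+1})$. This gives (a).

Next, $V_{k+1}=_d\Gamma_{k+1}/\Gamma_{n+1}$, where $\Gamma_i$ are the partial sums of independent standard exponential variables. So $G_n\to_dN(0,1)$ by the central limit theorem and $k/n\to0$. By \eqref{eq:beta}, $V_{k+1}/D_T=b_n(1-G_n/\sqrt k)\to_p\beta$ and $\mathbb E V_1/D_T=b_n/(k+1)\to0$. Hence $\beta_n\to_p\beta$ and $1/r_n=1-(\alpha+o(1))G_n/\sqrt k$, which gives (b).

Finally, $(D_T+V_j)/(D_T+V_{k+1})=v_{\beta_n}(u_j)$. With $z_j=1/v_{\beta_n}(u_j)\in[1,1+\beta_n]$, \eqref{eq:QT} therefore gives $E_{j,k}=U_Y(y_nr_nz_j)-U_Y(y_nr_n)$. Since $h_\xi(rz)-h_\xi(r)=r^\xi h_\xi(z)$ and \eqref{eq:second} is locally uniform,
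\[
E_{j,k}/a_n=r_n^\xi h_\xi(z_j)+A(y_n)\big[\Psi_{\xi,\rho}(r_nz_j)-\Psi_{\xi,\rho}(r_n)+o_p(1)\big]
\]
uniformly in $j$. The bracket is $\psi(u_j)+o_p(1)$ uniformly in $j$, because $r_n\to_p1$, $\beta_n\to_p\beta$ and $\Psi_{\xi,\rho}(1)=0$. Dividing by $r_n^\xi$ gives (c).
\end{proof}

\begin{proposition}\label{prop:score}
For every $b>0$ we have $\int S_b\,du=0$. For continuous $e$,
\begin{equation}
\int\nabla^2\ell\,du=-J,\qquad
\int\big[e(u)\,\partial_x\nabla\ell+e(0)\,\partial_z\nabla\ell\big]du=\Lambda e,
\label{eq:identities}
\end{equation}
where the derivatives are taken at $(\theta_0;q(u),\kappa)$. If $\xi\ne-1$, then $J$ is positive definite.
\end{proposition}

\begin{proof}
As $\exp(-R_{\theta_0}(q_b(u)))=v_b(u)$, the law with log-density $\ell(\theta_0;\cdot,q_b(0))$ puts mass $(v_b(u)-v_b(0))/(1-v_b(0))=u$ above $q_b(u)$. It is thus the image of the uniform law under $q_b$. Differentiating $\int_0^z\exp\ell(\theta;x,z)\,dx=1$ once and twice in $\theta$ now gives $\int S_b\,du=0$ and the first identity in \eqref{eq:identities}.

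From \eqref{eq:ell},
\begin{equation}
\partial_x\ell(\theta;x,z)=-\frac{1+\gamma}{\sigma+\gamma x},\qquad
\partial_z\ell(\theta;x,z)=-\exp\ell(\theta;z,z).
\label{eq:partials}
\end{equation}
Since $\exp\ell(\theta_0;\kappa,\kappa)=p(0)$, we get $\partial_z\nabla\ell=-p(0)S(0)$. Since $q'=-1/p$, the chain rule gives $\partial_x\nabla\ell=-pS'$. This proves the second identity.

If $(\eta_1,\eta_2)J(\eta_1,\eta_2)^\top=0$, then $(\eta_1,\eta_2)\nabla\ell(\theta_0;x,\kappa)=0$ for all $x\in[0,\kappa]$. Differentiating in $x$ and using \eqref{eq:partials}, we find $\eta_1(x-1)+\eta_2(1+\xi)=0$ on $[0,\kappa]$. For $\xi\neq-1$ this forces $\eta_1=\eta_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Put $x_j=E_{j,k}/s_n$ and
\[
M_n(\theta)=\frac1{k-1}\sum_{j=2}^k\ell(\theta;x_j,x_1).
\]
The value of \eqref{eq:lik} at $(\gamma,\sigma s_n)$ is $(k-1)[M_n(\gamma,\sigma)-\log s_n]$, so it suffices to study $M_n$. The segment $\{\theta_0\}\times[0,\kappa]\times\{\kappa\}$ has a compact convex neighbourhood in $\mathcal O$, on which all derivatives of $\ell$ up to order three are bounded. By Proposition~\ref{prop:data}, both $x_j$ and $q_{\beta_n}(u_j)$ equal $q(u_j)+o_p(1)$ uniformly in $j$. With probability tending to one, the expansions below therefore take place in this neighbourhood.

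\vspace{0.2cm}\noindent
{\it The score.} Expand $\nabla\ell(\theta_0;x_j,x_1)$ around $(x,z)=(q_{\beta_n}(u_j),q_{\beta_n}(0))$. Proposition~\ref{prop:data}(c) gives
\[
\sqrt k\,\nabla M_n(\theta_0)=\frac{\sqrt k}{k-1}\sum_{j=2}^kS_{\beta_n}(u_j)
+\frac\lambda{k-1}\sum_{j=2}^k\big[\psi(u_j)\partial_x+\psi(0)\partial_z\big]\nabla\ell(\theta_0;q(u_j),\kappa)+o_p(1).
\]
Both sums are symmetric in $u_2,\ldots,u_k$, which may thus be treated as independent uniform variables. The second term tends in probability to $\lambda\Lambda\psi$, by the law of large numbers and \eqref{eq:identities}. Given $\beta_n$, the vectors $(S_{\beta_n}-S)(u_j)$ are independent and centred, so
\[
\mathbb E\bigg[\Big\|\frac1{\sqrt{k-1}}\sum_{j=2}^k(S_{\beta_n}-S)(u_j)\Big\|^2\,\bigg|\,\beta_n\bigg]=\int\|S_{\beta_n}-S\|^2du\to_p0 .
\]
Hence
\begin{equation}
\sqrt k\,\nabla M_n(\theta_0)=Z_n+\lambda\Lambda\psi+o_p(1),\qquad Z_n=\frac1{\sqrt{k-1}}\sum_{j=2}^kS(u_j).
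\label{eq:score}
\end{equation}
Here $Z_n$ is independent of $G_n$, and $Z_n\to_dN(0,J)$ by the central limit theorem.

\vspace{0.2cm}\noindent
{\it The estimator.} The law of large numbers, \eqref{eq:identities} and the bound on the third derivatives give
\begin{equation}
\nabla^2M_n(\theta)=-J+o_p(1)+O(\|\theta-\theta_0\|)
\label{eq:hessian}
\end{equation}
uniformly near $\theta_0$, with a non-random constant in the last term. So there are $\delta,\varepsilon>0$ such that, with probability tending to one, the eigenvalues of $\nabla^2M_n$ are at most $-2\varepsilon$ on the ball $\|\theta-\theta_0\|\le2\delta$. The maximiser $\hat\theta$ of $M_n$ on this ball then satisfies
\[
0\le M_n(\hat\theta)-M_n(\theta_0)\le\|\nabla M_n(\theta_0)\|\,\|\hat\theta-\theta_0\|-\varepsilon\|\hat\theta-\theta_0\|^2,
\]
and \eqref{eq:score} yields $\hat\theta-\theta_0=O_p(k^{-1/2})$. With probability tending to one, $\hat\theta$ is thus interior and, by strict concavity, the only stationary point in the ball. As $s_n/a_n\to_p1$, (a) follows with $(\hat\xi_k,\hat\sigma_k/s_n)=\hat\theta$.

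By \eqref{eq:hessian}, $0=\nabla M_n(\hat\theta)=\nabla M_n(\theta_0)-(J+o_p(1))(\hat\theta-\theta_0)$. Using \eqref{eq:score}, and Proposition~\ref{prop:data}(b) to pass from $s_n$ to $a_n$, we obtain
\begin{equation}
\sqrt k\begin{pmatrix}\hat\xi_k-\xi\\ \hat\sigma_k/a_n-1\end{pmatrix}
=J^{-1}(Z_n+\lambda\Lambda\psi)+\begin{pmatrix}0\\ \xi\alpha G_n\end{pmatrix}+o_p(1).
\label{eq:linear}
\end{equation}
This gives the limit law in (b).

It remains to write \eqref{eq:linear} with Brownian motions. For a Brownian motion $W$, the vector $\int S\,dW$ is $N(0,J)$, and it is independent of $W(1)$ because $\int S\,du=0$. Hence $(Z_n,G_n)\to_d\zeta(W):=(\int S\,dW,W(1))$. By Skorokhod's representation theorem we can enlarge the probability space to carry $\zeta_n=_d\zeta(W)$ with $(Z_n,G_n)-\zeta_n\to_p0$. Draw $W_n$ from the conditional law of $W$ given $\zeta(W)=\zeta_n$. Then $W_n$ is a Brownian motion with $(Z_n,G_n)=\zeta(W_n)+o_p(1)$, and (b) follows.
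\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
This is (b) in other coordinates. Let $g=(g_1,g_2)^\top$ consist of the centred functions
\[
g_1=-\xi\,[\log v-m'(0)],\qquad g_2=-(1+\xi)\,[v^\xi-m(\xi)].
\]
Up to terms free of $x$, $\ell=-(1+1/\gamma)\log(1+\gamma x/\sigma)$. Differentiating, and using $1+\xi q=v^{-\xi}$ and $\int S\,du=0$, we get $S=((g_1-g_2)/\xi^2,\ g_2/\xi)^\top$. Equivalently,
\[
g=CS,\qquad C=\begin{pmatrix}\xi^2&\xi\\0&\xi\end{pmatrix}.
\]

Let $H_n=W_n-v^{1+\xi}W_n(1)$. As $H_n(1)=0$ and $v'=\alpha$, integration by parts in \eqref{eq:Lambda} gives
\begin{align*}
\Lambda(H_n/p)=\int S\,dH_n&=\int S\,dW_n+\alpha W_n(1)\int Sg_2\,du\\
&=\int S\,dW_n+J\,\big(0,\ \xi\alpha W_n(1)\big)^\top .
\end{align*}
The right side of (b) is therefore $J^{-1}\Lambda e_n+o_p(1)$, where
\[
e_n=H_n/p+\lambda\psi=\alpha\big[v^{-1-\xi}W_n-W_n(1)\big]+\lambda\psi .
\]
Denote the left side of \eqref{eq:main} by $\Delta_n$. The map $(\gamma,\tau)\mapsto(\gamma,\gamma/\tau)$ has the invertible Jacobian $\xi^{-2}C^\top\mathrm{diag}(1,-1)$ at $(\xi,\xi)$. By the delta method, the left side of (b) is this matrix times $\Delta_n$, plus $o_p(1)$. Multiplying (b) by $CJ$, and noting that $CJC^\top=\int gg^\top du$, we obtain
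\begin{equation}
\xi^{-2}\left(\int gg^\top du\right)\mathrm{diag}(1,-1)\,\Delta_n=C\Lambda e_n+o_p(1).
\label{eq:system}
\end{equation}
The matrix on the left is invertible, since $C$ and $J$ are.

We now evaluate both sides. From \eqref{eq:m} and its first two derivatives,
\begin{gather*}
(1+\xi)m(\xi)=1+\frac w\beta,\qquad(1+2\xi)m(2\xi)=1+\frac{2w-w^2}\beta,\\
(1+\xi)m'(\xi)=\frac{L(1-w)}\beta-m(\xi),\qquad m'(0)=\frac L\beta-1,\qquad m''(0)=2-\frac{L^2+2L}\beta .
\end{gather*}
Consequently
\begin{align*}
\int g_1^2\,du&=\xi^2\,[m''(0)-m'(0)^2]=\xi^2(1-\nu L^2),\\
\int g_1g_2\,du&=\xi(1+\xi)\,[m'(\xi)-m'(0)m(\xi)]=\xi^2m(\xi)-\xi\nu Lw,\\
\int g_2^2\,du&=(1+\xi)^2\,[m(2\xi)-m(\xi)^2]=\xi^2m(2\xi)-\nu w^2,
\end{align*}
so the matrix in \eqref{eq:system} is $\mathcal I_\beta$. Furthermore,
\[
-g'p=\begin{pmatrix}\xi v^\xi\\ \xi(1+\xi)v^{2\xi}\end{pmatrix},\qquad
g(0)p(0)=\frac{1-w}\beta\begin{pmatrix}\xi(L+L/\beta-1)\\ w+w/\beta-\xi(1-w)\end{pmatrix}=\begin{pmatrix}c_1\\c_2\end{pmatrix}.
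\]
Since $e_n(0)=\lambda\Psi_{\xi,\rho}(1+\beta)-\alpha W_n(1)$, \eqref{eq:Lambda} gives
\[
C\Lambda e_n=\int\begin{pmatrix}\xi v^\xi\\ \xi(1+\xi)v^{2\xi}\end{pmatrix}e_n\,du-\begin{pmatrix}c_1\\c_2\end{pmatrix}e_n(0)
=\mathbf N_{\xi,\beta}+\lambda\mathbf f_{\xi,\beta,\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
By the preceding proof, the first component of $\mathcal I_\beta^{-1}\mathbf N_{\xi,\beta}$ is that of $J^{-1}\int S\,dW_n$, so it is independent of $W_n(1)$. Replacing $c_2$ by $c_2^*$ adds to it
\[
\alpha(c_2^*-c_2)\,(\mathcal I_\beta^{-1})_{12}\,W_n(1)=\frac{\alpha(1-w)^2\int g_1g_2\,du}{\xi\beta\det\mathcal I_\beta}\;W_n(1).
\]
The integral is the covariance of two strictly monotone functions of a uniform variable, and so is not zero. The variance therefore increases strictly, and no longer equals the variance of the limit law of $\sqrt k(\hat\xi_k-\xi)$.
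\end{proof}

\end{document}
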